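# Warm-start early stopping with an evolving kernel: optimal rates and a sharp log log N threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Variable importance can be estimated cheaply by removing the variables of interest, restarting a gradient method from the fitted full model, and stopping early. Sun and Raskutti (2024) bound the squared error of the resulting reduced model by $O(N^{-1/2})$, provided that the accumulated effect of changes in the training kernel is polynomially small in the sample size $N$. We show that far less stability is needed. If the relative drift of the kernel, measured by quadratic variation, is at most $c/\log\log N$, then early stopping attains the optimal rate of a frozen kernel, under both fixed and random design. The kernels and the warm start may depend on the responses. The order $1/\log\log N$ is sharp: with drift of any larger order, gradient descent on a smooth model can miss the minimax rate at every iteration. For uniformly comparable kernels, drift of constant order costs at most a factor $N^{o(1)}$. For gradient boosted decision trees, we lower the required random strength from $N^{5/4}$ to a constant and bound the error of the fitted ensemble rather than that of its mean.

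## 1 Introduction

A common way to interpret a black-box predictor is to ask how much accuracy is lost when some variables are withheld. The answer requires a reduced model for each set of variables, and Shapley values require many such sets. Training all these models from scratch is expensive.

Sun and Raskutti (2024) start each reduced model at the full model and stop training early. Their main results, Theorems 1 and 2, give squared error $O(N^{-1/2})$ for algorithms driven by an evolving kernel matrix $K_\tau$. The proof replaces $K_\tau$ by a fixed matrix $K$ and adds up the norms of the resulting errors. The sum must be $O(N^{-1/4})$. Over a training time of order $\sqrt N$, the action of $K_\tau-K$ on the residuals must therefore average $O(N^{-3/4})$.

In this paper we determine how much relative change in the kernel early stopping can tolerate. Our starting point is that the training path has bounded quadratic variation in the kernel norm, even when its length is unbounded. The errors caused by the moving kernel then largely cancel. A run of $T$ steps has about $\log T$ time scales, and the loss that remains is the logarithm of that number.

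### 1.1 Our contributions

- We prove an oracle inequality for the last iterate when the relative drift is at most $c/\log\log T$. It gives the optimal frozen-kernel rate under fixed and random design (Theorems 1 and 2). The additive error allowed by Sun and Raskutti is also allowed here, so their setting is the case of zero relative drift.
- We show that the threshold is sharp, even for plain gradient descent on a smooth model with the best possible stopping time (Theorem 3).
- For smooth networks whose Jacobian is $L$-Lipschitz in the tangent kernel norm, we show that a warm start at distance $R$ from the target suffices once $LR\log\log N$ is small (Corollary 1).
- For boosted symmetric trees, we prove a risk bound with random strength that does not grow with $N$ (Theorem 4).

### 1.2 Related work

For a fixed kernel, early stopping is well understood (Bühlmann and Yu, 2003; Raskutti, Wainwright and Yu, 2014). The rate we attain, and the critical radius that describes it, come from the latter paper. Our contribution is the range of evolving kernels for which this rate survives.

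Minimax rates are also known for wide networks (Nguyen and Mücke, 2023, 2026; Yang and Li, 2024). These works take the width polynomial in $N$, so that the network tracks a fixed kernel method, as in the lazy regime of Chizat, Oyallon and Bach (2019). For variable importance, Gao et al. (2022) and Singh et al. (2026) fit a linearization of the full model. Our proof makes no comparison with a frozen-kernel trajectory.

Nonlinear gradient descent is analyzed under a tangential cone condition by Hanke, Neubauer and Scherzer (1995), and with minimax statistical rates by Abhishake, Mücke and Helin (2024). We assume no cone condition. Our hypothesis is closer to the range invariance conditions of that literature (Deuflhard, Engl and Scherzer, 1998). Variable metric methods usually assume summable relative changes of the metric (Combettes and Vũ, 2013), whereas we sum their squares.

We borrow three ideas. Lemma 2 uses the point removal argument of Young (1936) at its critical exponent. Lemma 3 is a version of the standard distance potential, used for early stopping by Vaškevičius, Kanade and Rebeschini (2020). The lower bound rests on the logarithmic growth of the triangular truncation of the Hilbert matrix (Kwapień and Pełczyński, 1970). To our knowledge, the threshold $1/\log\log N$ is new.

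## 2 Notation and preliminaries

We observe $(\mathbf X_i,Y_i)\in\mathbb R^p\times\mathbb R$ for $i\le N$. Fix $I\subseteq\{1,\dots,p\}$, and let $x_i$ be $\mathbf X_i$ with the coordinates in $I$ replaced by constants. The reduced regression function is $f^*=\mathbb E[Y\mid X_{-I}]$, and
$$Y_i=f^*(x_i)+w_i,\qquad \mathrm{VI}_I=\mathbb E(Y-f^*)^2-\mathbb E\big(Y-\mathbb E[Y\mid X]\big)^2 .$$
We write $\langle f,g\rangle_N=N^{-1}\sum_if(x_i)g(x_i)$, with the same notation for vectors. The corresponding norm is $\|\cdot\|_N$, and $\|\cdot\|_2$ is the population $L^2$ norm. Constants $c,C$, and those implicit in $\lesssim$, are universal unless stated otherwise.

For a finite sequence $a$ in a normed space, define its quadratic variation by
$$[a]_{s,t}=\max_{s\le t_0<\dots<t_k\le t}\Big(\sum_{i<k}\|a_{t_{i+1}}-a_{t_i}\|^2\Big)^{1/2}.$$
We omit the subscripts for the whole sequence, and put $\|a\|_V=\max_\tau\|a_\tau\|+[a]$. The triangle inequality gives
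$$\|ab\|_V\le\|a\|_V\|b\|_V,\qquad \|a\|_V\le3\Big(\sum_\tau\|a_\tau\|^2\Big)^{1/2}\tag{1}$$
for any termwise bilinear product of norm at most one. Finally, set
$$\ell_T=\log\log(T+15)\ge1 .$$
When $T$ is at most polynomial in $N$, we have $\ell_T=O(\log\log N)$.

### 2.1 Reproducing kernel Hilbert spaces

Let $\mathbb K$ be a *reference kernel*, with reproducing kernel Hilbert space $\mathcal H$ and matrix $K=(\mathbb K(x_i,x_j)/N)_{i,j}$. Unmarked norms and inner products are those of $\mathcal H$, and operators carry the operator norm.

We write $\mathbb K\preceq\overline{\mathbb K}$ if the difference is positive semidefinite. In that case $\mathcal H\subseteq\overline{\mathcal H}$ and $\|h\|_{\overline{\mathcal H}}\le\|h\|$ (Aronszajn, 1950).

## 3 Algorithm: warm-start plus early stopping

**Warm-start.** Let $f_N^c$ be the fitted full model, evaluated on the reduced inputs. Set $f_0=f_N^c$ and $\mathcal L(f)=\frac12\|Y-f\|_N^2$. A parametrized model takes the steps
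$$\theta_{\tau+1}=\theta_\tau-\epsilon\nabla_\theta\mathcal L(f_{\theta_\tau}).$$
A boosting method adds $\epsilon$ times a weak learner fitted to the current residuals.

**Early stopping.** After $T$ steps we return $f_T$. Its prediction error minus that of the full model estimates $\mathrm{VI}_I$. We call $\eta=\epsilon T$ the training time.

## 4 Theoretical guarantees

We first define the drift, then state the general bounds and their sharpness, and then treat networks and trees.

### 4.1 Kernel gradient update and drift

The gradient of the loss in $\mathcal H$ is $g_\tau=N^{-1}\sum_i(f_\tau(x_i)-Y_i)\mathbb K(\cdot,x_i)$. We study updates of the form
$$f_{\tau+1}=f_\tau-\epsilon A_\tau g_\tau+\epsilon\delta_\tau,\tag{2}$$
where $A_\tau$ is a bounded operator on $\mathcal H$ and $\delta_\tau$ is an arbitrary remainder. Thus step $\tau$ uses the kernel $\mathbb K_\tau(\cdot,x)=A_\tau\mathbb K(\cdot,x)$, which need not be symmetric. Define the *relative drift* and the *accumulated remainder* by
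$$Q_T=\big\|(A_\tau-\mathrm{Id})_{\tau<T}\big\|_V,\qquad \Delta_T=\epsilon\sum_{\tau<T}\|\delta_\tau\|_N .$$
Sun and Raskutti take $A_\tau=\mathrm{Id}$ and put all kernel change into $\delta_\tau$. The model-specific condition in the proof of their Theorem 1 is $\Delta_T^2=O(N^{-1/2})$.

**Assumption 4.1.** Given the design, the $w_i$ are independent and $\mathbb Ee^{tw_i}\le e^{\sigma^2t^2/2}$ for all real $t$.

**Assumption 4.2.** The step size satisfies $\epsilon\|K\|\le1$. There is an *envelope* $\overline{\mathbb K}\succeq\mathbb K$ that depends only on the design.

For a deterministic reference kernel, take $\overline{\mathbb K}=\mathbb K$. In general, $\mathbb K$, $f_N^c$, $A_\tau$ and $\delta_\tau$ may all depend on the responses.

We consider two regimes, each with a factor $\Gamma$.

- **(a) Small drift.** $Q_T\ell_T\le c_0$, for a universal constant $c_0>0$. Put $\Gamma=1$.
- **(b) Arbitrary drift.** Each $A_\tau$ is self-adjoint with spectrum in $[1/\kappa,1]$. Put $\Gamma=\exp\{C_\kappa(1+Q_T^2\ell_T^2)\}$, where $C_\kappa$ depends only on $\kappa$.

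### 4.2 Stopping rule and general bound

Let $\widehat\lambda_j$ be the eigenvalues of the normalized matrix $\overline K$ of the envelope. Define
$$\widehat{\mathcal N}(\eta)=\sum_j\min\{1,\eta\widehat\lambda_j\},\qquad \widehat{\mathcal R}(\varrho)=\Big(\frac1N\sum_j\min\{\widehat\lambda_j,\varrho^2\}\Big)^{1/2}.$$
The quality of the warm start is measured by
$$\mathcal A(\eta)=\inf_{h\in\mathcal H}\big\{\|f_N^c+h-f^*\|_N^2+\|h\|^2/\eta\big\}.$$

Given $R>0$, let $\widehat\varrho>0$ solve $\sigma\widehat{\mathcal R}(\varrho)=R\varrho^2$, and put $\widehat T=\lceil1/(\epsilon\widehat\varrho^2)\rceil$. When using this rule we assume $\epsilon\widehat\varrho^2\le1$. Otherwise a warm start within distance $R$ of $f^*$ already has squared error at most $R^2\widehat\varrho^2$.

**Theorem 1 (General bound under fixed design).** *Under Assumptions 4.1 and 4.2, fix $T\ge1$ and $x>0$. With probability at least $1-e^{-x}$, every sequence (2) in regime (a) or (b) satisfies*
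$$\|f_T-f^*\|_N^2\le C\Gamma\Big\{\mathcal A(\eta)+\frac{\sigma^2(\widehat{\mathcal N}(\eta)+x)}N+\Delta_T^2\Big\}.\tag{3}$$
*In particular, for $T=\widehat T$, with probability at least $1-\exp(-NR^2\widehat\varrho^2/\sigma^2)$, every such sequence with $\|f_N^c-f^*\|\le R$ satisfies*
$$\|f_{\widehat T}-f^*\|_N^2\le C\Gamma\big(R^2\widehat\varrho^2+\Delta_{\widehat T}^2\big).\tag{4}$$

We always have $R^2\widehat\varrho^2\le R\sigma(\operatorname{tr}\overline K/N)^{1/2}$. Taking $A_\tau=\mathrm{Id}$ therefore recovers the bound of Sun and Raskutti. If $\widehat\lambda_j\asymp j^{-2\alpha}$ with $\alpha>1/2$, and $R,\sigma$ are fixed, then $R^2\widehat\varrho^2\asymp N^{-2\alpha/(2\alpha+1)}$, which is the minimax rate. In regime (b), bounded $\kappa$ and $Q_T$ give $\Gamma=N^{o(1)}$ over any polynomial number of steps.

For random design, suppose that the $x_i$ are i.i.d. and that the envelope is a deterministic Mercer kernel with $\overline{\mathbb K}(x,x)\le1$. Define $\mathcal R$ like $\widehat{\mathcal R}$, using its population eigenvalues $\lambda_j$.

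**Theorem 2 (General bound under random design).** *Under Assumptions 4.1 and 4.2, let $\varrho>0$ satisfy $(\sigma+R)\mathcal R(\varrho)\le R\varrho^2$ and $\epsilon\varrho^2\le1$. Put $T=\lceil1/(\epsilon\varrho^2)\rceil$. With probability at least $1-C\exp\{-cNR^2\varrho^2/(\sigma+R)^2\}$, every sequence (2) in regime (a) or (b) with $\|f_N^c-f^*\|\le R$ satisfies*
$$\|f_T-f^*\|_2^2\le C\Gamma\big(R^2\varrho^2+\Delta_T^2\big)+2\Big\|\epsilon\sum_{\tau<T}\delta_\tau\Big\|_2^2 .\tag{5}$$

The next result shows that $\ell_T$ cannot be replaced in regime (a) by anything of smaller order.

**Theorem 3 (Sharpness of the threshold).** *Fix $\alpha>1/2$ and put $\ell=\log\log N$. Let $q=q_N$ satisfy $q\ell\to\infty$ and $q^2\ell\to0$. For all large $N$ there are a fixed design with standard Gaussian noise, a kernel $\mathbb K$ with empirical eigenvalues $j^{-2\alpha}$, and a smooth model $\theta\mapsto f_\theta\in\mathcal H$ with the following properties.*

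1. *The start satisfies $\|f_{\theta_0}-f^*\|=1$, and its tangent kernel lies between $\mathbb K/2$ and $2\mathbb K$. The Jacobian is $4q$-Lipschitz on the ball of radius $1/q$ about $\theta_0$.*
2. *Gradient descent with $\epsilon=1$ satisfies (2) with $\delta_\tau=0$. There is $T_1$ with $T_1/\widehat T\to\infty$ such that, with probability tending to one, $Q_{T_1}\le Cq$ and*
$$\inf_{\tau\ge0}\|f_\tau-f^*\|_N^2\ge c_\alpha\,(q\ell)^{2/(2\alpha+1)}N^{-2\alpha/(2\alpha+1)}.\tag{6}$$

The restriction $q^2\ell\to0$ loses nothing, because any larger allowance for drift includes these examples.

### 4.3 Neural networks

For a smooth model, the drift condition can be checked before training. Let $\theta$ range over a Hilbert space. Take $\mathbb K(x,x')=\langle\nabla_\theta f_{\theta_0}(x),\nabla_\theta f_{\theta_0}(x')\rangle$, the tangent kernel at the warm start.

**Assumption 4.3.** On the ball $\|\theta-\theta_0\|\le1/L$, the map $\theta\mapsto f_\theta-f_{\theta_0}$ takes values in $\mathcal H$ and has an $L$-Lipschitz derivative $J(\theta)$.

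The choice of $\mathbb K$ means that $J(\theta_0)J(\theta_0)^*=\mathrm{Id}$.

**Corollary 1.** *Suppose that Assumptions 4.1–4.3 hold and $\|f_N^c-f^*\|\le R$. Let $T$ be the stopping time in (4) or (5). If $LR\ell_T\le c$, then with the probabilities stated there, gradient descent satisfies, respectively,*
$$\|f_T-f^*\|_N^2\le CR^2\widehat\varrho^2,\qquad \|f_T-f^*\|_2^2\le CR^2\varrho^2 .$$

The lazy rescaling $f_{\theta_0}+a(f_{\theta_0+(\theta-\theta_0)/a}-f_{\theta_0})$ keeps $\mathbb K$ and divides $L$ by $a$. A scale of order $LR\log\log N$ is therefore sufficient, and by Theorem 3 it is necessary in general.

**Example.** Let $\mathcal S$ be the Sobolev space of integer order $s>p'/2$ on a cube containing the $p'$ retained features. Consider
$$f_\theta(x)=\psi\big(a,x,\varphi_1(x),\dots,\varphi_k(x)\big),\qquad\theta=(a,\varphi_1,\dots,\varphi_k).$$
Here $\psi$ is a smooth network of any fixed width and depth, with weights $a$. Each $\varphi_j\in\mathcal S$ is a trainable linear readout of frozen Sobolev features.

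The space $\mathcal S$ is a Banach algebra, and smooth compositions preserve its bounded sets (Runst and Sickel, 1996). By Taylor's formula, the derivative of $\theta\mapsto f_\theta\in\mathcal S$ is Lipschitz on bounded sets. Let $\psi_j=\partial\psi/\partial\varphi_j$ at the warm start, and suppose that $\|\theta_0\|\le M$ and $\sum_j\psi_j^2\ge1/M$ on the cube. Then $h\mapsto(0,(h\psi_j/\sum_i\psi_i^2)_j)$ is a bounded right inverse of the derivative at $\theta_0$.

It follows that $\mathcal H=\mathcal S$ with equivalent norms, that a multiple of the Sobolev kernel is an envelope, and that $L$ depends only on $\psi,M,s,p'$. A warm start within a small multiple of $1/\log\log N$ thus gives the optimal rate for its radius, with no growth in the width of $\psi$.

### 4.4 Gradient boosted decision trees

We use the symmetric trees of Ustimenko, Beliakov and Prokhorenkova (2023), as Sun and Raskutti do. A tree $\nu\in\mathcal V$ is an ordered list of $d$ distinct splits, taken from a finite set determined by the design. Let $P_\nu r$ be the function equal to the mean of $r$ on each leaf, and to zero on empty leaves. On the sample, $P_\nu$ is an orthogonal projection of rank at most $2^d$.

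Given $r_\tau=Y-f_\tau$, splits are drawn one at a time. Each remaining split has probability proportional to $\exp(\|P_{\nu'}r_\tau\|_N^2/\beta)$, where $\nu'$ is the partial tree it would create. The parameter $\beta$ is the *random strength*. The update is $f_{\tau+1}=f_\tau+\epsilon P_{\nu_\tau}r_\tau$.

Let $k_\nu(x,x')=N/\max\{N_j,1\}$ if $x,x'$ share a leaf containing $N_j$ sample points, and let it be zero otherwise. Take $\mathbb K=\overline{\mathbb K}=|\mathcal V|^{-1}\sum_\nu k_\nu$. Then $\|K\|\le1$ and $\operatorname{tr}K\le2^d$. Let $\mathbb E_{\rm tree}$ average over the trees drawn after the warm start.

**Theorem 4.** *Let $S=\|Y-f_N^c\|_N$. Under Assumption 4.1, fix $\epsilon\le1$, $T\ge1$ and $x>0$. With probability at least $1-2e^{-x}$, every $\beta\ge CdS^2$ gives*
$$\mathbb E_{\rm tree}\|f_T-f^*\|_N^2\le C\Big\{\mathcal A(\eta)+\frac{\sigma^2\big(\widehat{\mathcal N}(\eta)+2^d+\log|\mathcal V|+x\big)}N+\epsilon S^2\Big\}.\tag{7}$$

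Suppose that $S$, $\sigma$, $x$ and $\|f_N^c-f^*\|$ are bounded, and $2^d\le N$. Then $\beta\asymp d$, $\epsilon=N^{-1/2}$ and $\eta\asymp\sqrt{N/2^d}$ give risk $O(\sqrt{2^d/N}+\log|\mathcal V|/N)$.

Corollary 3 of Sun and Raskutti obtains $O(\sqrt{2^d/N})$ for the mean ensemble, and requires $\beta\ge N^{5/4}$ and $\epsilon=O(1/N)$. Bound (7) applies to the fitted ensemble, and its condition on $\beta$ involves only observed quantities.

## 5 Proofs

The main arguments are given here. Lemmas 1–3 are proved in the appendix.

### 5.1 General algorithm

Put
$$e_\tau=f_\tau-f^*,\qquad v_\tau=-\epsilon A_\tau g_\tau,\qquad h_t=\sum_{\tau<t}v_\tau .$$
For a comparator $h^*\in\mathcal H$, define
$$u_\tau=h_\tau-h^*,\qquad m_\tau=e_\tau-u_\tau=f_0+h^*-f^*+\epsilon\sum_{j<\tau}\delta_j .$$
When $A_\tau$ is invertible, let $B_\tau=A_\tau^{-1}-\mathrm{Id}$. For $h\in\mathcal H$ we have
$$\langle g_\tau,h\rangle=\langle e_\tau-w,h\rangle_N,\qquad-\epsilon g_\tau=v_\tau+B_\tau v_\tau,\qquad\epsilon\|h\|_N^2\le\|h\|^2 .\tag{8}$$
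If $Q_T\le1/2$, the resolvent identity gives $\|B\|_V\le4Q_T$. In the four lemmas below, $\eta$ may be any number at least $\epsilon T$.

**Lemma 1 (Noise).** *Let $\xi^2=\sigma^2(2\widehat{\mathcal N}(\eta)+3x)/N$. With probability at least $1-e^{-x}$, for every $\mathbb K\preceq\overline{\mathbb K}$,*
$$|\langle w,h\rangle_N|\le\xi\big(\|h\|_N+\|h\|/\sqrt\eta\big)\quad\text{for all }h\in\mathcal H.\tag{9}$$

The other lemmas are deterministic. Their central quantity is
$$\omega(s,t)=[h]_{s,t}^2+\sum_{s\le\tau<t}(\tau+1)\|v_\tau\|^2 .$$
It is superadditive: $\omega(s,t)+\omega(t,t')\le\omega(s,t')$.

**Lemma 2 (Cancellation).** *Let $0\le s<t\le T$, and let $W_s,\dots,W_{t-1}$ be bounded linear maps from $\mathcal H$ to a normed space. Then*
$$\Big\|\sum_{s\le\tau<t}W_\tau v_\tau\Big\|\le C\ell_T\|W\|_V\,\omega(s,t)^{1/2}.$$

For a number $\zeta>0$, write
$$\bar R=\sqrt\eta\,\zeta,\qquad U=\max_{\tau\le T}\|u_\tau\|,\qquad\gamma=\bar R(\bar R+U)/\eta,$$
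$$\Psi_\tau=\tfrac12\|e_\tau\|_N^2-\langle w,u_\tau\rangle_N .$$
Note that $\gamma\ge\zeta^2$.

**Lemma 3 (Energy).** *Suppose that (9) holds for some $\xi$, that the $A_\tau$ are invertible, and that $\zeta$ bounds $\xi$, $\|h^*\|/\sqrt\eta$ and every $\|m_\tau\|_N$. Then for $t\le T$,*
$$\|u_t\|^2+\frac\epsilon2\sum_{\tau<t}\|e_\tau\|_N^2\le6\eta\gamma-2\sum_{\tau<t}\langle B_\tau v_\tau,u_{\tau+1}\rangle,\tag{10}$$
$$|\langle w,u_t\rangle_N|\le\zeta\|e_t\|_N+\gamma,\qquad\tfrac14\|e_t\|_N^2-2\gamma\le\Psi_t\le\|e_t\|_N^2+2\gamma.\tag{11}$$

The next lemma is the main step.

**Lemma 4 (Quadratic variation of the path).** *Suppose that (9) holds, that $Q_T\ell_T\le c_0$, and that $\zeta\ge\|h^*\|/\sqrt\eta+\|m_0\|_N+\xi+\Delta_T$. Then*
$$\omega(0,T)+\epsilon T\|e_T\|_N^2\le C\bar R^2,\qquad\|e_T\|_N^2\le C(\|e_0\|_N^2+\zeta^2).$$

*Proof.* Take $c_0\le1/16$, so that $\|B_\tau\|\le1/4$. Put
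$$X=\bar R+\omega(0,T)^{1/2},\qquad Z=\bar RX+Q_T\ell_TX^2 .$$
Then $U\le X$, $\|u\|_V\le2X$ and $\eta\gamma\le2Z$. We show that $\omega(0,T)\lesssim Z$.

*Step 1: the integrated error.* Apply Lemma 2 to $W_\tau=\langle B_\tau\,\cdot\,,u_{\tau+1}\rangle$. By (1), $\|W\|_V\le8Q_TX$. Hence (10) gives
$$\epsilon\sum_{\tau<T}\|e_\tau\|_N^2\lesssim Z.\tag{12}$$

*Step 2: the weighted increments.* By (8),
$$\tfrac12\|e_\tau+v_\tau\|_N^2-\tfrac12\|e_\tau\|_N^2-\langle w,v_\tau\rangle_N=\langle g_\tau,v_\tau\rangle+\tfrac12\|v_\tau\|_N^2\le-\frac{\|v_\tau\|^2}{4\epsilon}.$$
By convexity, adding $\epsilon\delta_\tau$ to $e_\tau+v_\tau$ raises the first term by at most $\epsilon\langle e_{\tau+1},\delta_\tau\rangle_N$. Let $\bar e_\tau=\max_{\tau\le t\le T}\|e_t\|_N$. Summing over steps gives
$$\Psi_t+\frac1{4\epsilon}\sum_{\tau\le j<t}\|v_j\|^2\le\Psi_\tau+\zeta\bar e_\tau\qquad(\tau\le t\le T).\tag{13}$$
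Choose $t$ to attain $\bar e_\tau$ and use (11). This yields $\frac14\bar e_\tau^2\le\|e_\tau\|_N^2+4\gamma+\zeta\bar e_\tau$. With (12), we obtain
$$\bar e_\tau^2\lesssim\|e_\tau\|_N^2+\gamma,\qquad\epsilon\sum_{\tau<T}(\bar e_\tau^2+\gamma)\lesssim Z.\tag{14}$$
Taking $t=T$ in (13) gives $\sum_{\tau\le j<T}\|v_j\|^2\lesssim\epsilon(\bar e_\tau^2+\gamma)$. Summing this over $\tau<T$ shows that
$$\sum_{j<T}(j+1)\|v_j\|^2\lesssim Z.$$

*Step 3: the quadratic variation.* For $s<t$, telescoping and (8) give
$$\begin{aligned}\|h_t-h_s\|^2&=\sum_{s\le\tau<t}\big(2\langle v_\tau,h_t-h_\tau\rangle-\|v_\tau\|^2\big)\\&\le2\epsilon\sum_{s\le\tau<t}\langle e_\tau-w,u_\tau-u_t\rangle_N-2\sum_{s\le\tau<t}\langle B_\tau v_\tau,h_t-h_\tau\rangle .\end{aligned}$$
Each inner product in the first sum is $O(\bar e_\tau^2+\gamma)$, by (11) and $\|u_j\|_N\le\|e_j\|_N+\zeta$.

The sequence $(h_t-h_\tau)_{s\le\tau<t}$ has $V$-norm at most $2\omega(s,t)^{1/2}$. Lemma 2 therefore bounds the second sum in absolute value by $CQ_T\ell_T\,\omega(s,t)$. Now sum over the intervals of any partition. Superadditivity and (14) give $[h]_{0,T}^2\lesssim Z$.

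*Conclusion.* We have shown that $X^2\le C(\bar RX+c_0X^2)$. For small $c_0$, this forces $X\lesssim\bar R$. Then $Z\lesssim\bar R^2$ and $\gamma\lesssim\zeta^2$. Both bounds on $e_T$ follow from (14), because $\|e_T\|_N\le\bar e_\tau$ for all $\tau$. ∎

#### 5.1.1 Proof of Theorem 1

Work on the event (9), with $\eta=\epsilon T$. Fix $h^*$ and let $\zeta$ be the smallest value allowed in Lemma 4. We claim that
$$\|e_T\|_N^2+\|u_T\|^2/\eta\le C\Gamma\zeta^2.\tag{15}$$
In regime (a), this follows at once from Lemma 4.

In regime (b), cut the steps greedily into maximal consecutive runs on which $[A]\le c_0/(2\kappa\ell_T)$. Each run except the last exceeds this bound when the next index is included. By superadditivity of $[A]^2$, the number of runs is
$$k\le1+(2\kappa Q_T\ell_T/c_0)^2 .$$

On the $j$th run, starting at time $s$, give $\mathcal H$ the inner product $\langle h,A_s^{-1}h'\rangle$. The new norm lies between $\|\cdot\|$ and $\sqrt\kappa\|\cdot\|$, so (9) and the step size condition still hold. The gradient becomes $A_sg_\tau$ and the operators become $A_\tau A_s^{-1}$. Their drift in the new norm is at most $c_0/\ell_T$.

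Lemma 4 thus applies on this run, with start $f_s$, comparator $-u_s$, the same $\eta$, and $\zeta_j=\zeta+\sqrt{\kappa/\eta}\,\|u_s\|$. It shows that $u$ moves by at most $C\sqrt\eta\,\zeta_j$ during the run. Hence $\zeta_j\le(C\sqrt\kappa)^j\zeta$, which gives the required bound on $\|u_T\|$.

Some run has at least $T/k$ steps, and at its end the squared error is at most $Ck\zeta_j^2$. By the second bound of Lemma 4, each later run $i$ multiplies the squared error by at most $C$ and adds at most $C\zeta_i^2$. This proves (15).

Taking the infimum over $h^*$ gives (3). For (4), note that $\widehat\varrho^{-2}\le\eta\le2\widehat\varrho^{-2}$. Therefore $\mathcal A(\eta)\le R^2\widehat\varrho^2$ and
$$\sigma^2\widehat{\mathcal N}(\eta)/N\le2\sigma^2\widehat{\mathcal R}(\widehat\varrho)^2/\widehat\varrho^2=2R^2\widehat\varrho^2 .$$
Choose $x=NR^2\widehat\varrho^2/\sigma^2$. ∎

#### 5.1.2 Proof of Theorem 2

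Put $x=NR^2\varrho^2/(\sigma+R)^2\le N\varrho^2$. We may assume $x\ge1$, since otherwise the probability bound is vacuous.

We use Theorem 14.1 and Corollary 14.5 of Wainwright (2019). For a kernel bounded by one and any $t$ with $\sqrt2\,\mathcal R(t)\le t^2$, they give
$$\|h\|_2^2\le2\|h\|_N^2+t^2\|h\|_{\overline{\mathcal H}}^2\quad\text{for all }h\in\overline{\mathcal H},\tag{16}$$
with probability at least $1-Ce^{-cNt^2}$. Since $\mathcal R(2\varrho)\le2\mathcal R(\varrho)\le2\varrho^2$, we may take $t=2\varrho$.

Next let $k=\#\{j:\lambda_j>\varrho^2\}$. Let $\Pi$ be the projection in $\overline{\mathcal H}$ onto the complement of the first $k$ population eigenfunctions. The variational principle for eigenvalues gives
$$\sum_{j>k}\widehat\lambda_j\le\frac1N\sum_i\|\Pi\overline{\mathbb K}(\cdot,x_i)\|_{\overline{\mathcal H}}^2 .$$
The summands are independent, lie in $[0,1]$, and have mean $\sum_{j>k}\lambda_j$. By Chernoff's bound, their average is at most $2\sum_{j>k}\lambda_j+\varrho^2$ with probability at least $1-e^{-N\varrho^2}$. On that event,
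$$\widehat{\mathcal N}(\eta)\le4N\mathcal R(\varrho)^2/\varrho^2+2 ,$$
and Lemma 1 gives $\xi^2\lesssim R^2\varrho^2$.

Take $h^*=f^*-f_N^c$, so that $m_T=\epsilon\sum_{\tau<T}\delta_\tau$. By (15), (16) and $\|u_T\|_N\le\|e_T\|_N+\Delta_T$,
$$\|u_T\|_2^2\lesssim\Gamma(R^2\varrho^2+\Delta_T^2).$$
Since $e_T=u_T+m_T$, (5) follows. ∎

#### 5.1.3 Proof of Theorem 3

The model has about $\log N$ fast coordinates and one distinguished slow coordinate. While the fast coordinates converge, they push the slow one a distance of order $q\ell$ from its target. By the time it returns, the other coordinates have fitted too much noise.

*Construction.* Take $N$ distinct design points, a basis $\phi_j$ that is orthonormal for $\langle\cdot,\cdot\rangle_N$, and $\mathbb K=\sum_j\lambda_j\phi_j\otimes\phi_j$ with $\lambda_j=j^{-2\alpha}$. Let $f^*=0$. Use coordinates $f^{(j)}$ in the orthonormal basis $\sqrt{\lambda_j}\phi_j$ of $\mathcal H$. Then $\|f\|_N^2=\sum_j\lambda_j(f^{(j)})^2$. The gradient of the loss has coordinates $\lambda_jf^{(j)}-\varsigma_j$, where $\varsigma_j=\sqrt{\lambda_j/N}\,G_j$ and the $G_j$ are independent standard normals.

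Set
$$M=q\ell,\qquad\iota=\frac1{100(2\alpha+1)},\qquad n=\Big\lfloor\frac{\iota\log_2N}{4\alpha}\Big\rfloor,$$
$$k=\lceil(M^2N)^{1/(2\alpha+1)}\rceil,\qquad T_0=\lceil N^{2\iota}\rceil,\qquad T_1=\lfloor1/\lambda_k\rfloor .$$
Both $\lambda_kM^2$ and $k/N$ have the order of the right side of (6). Also $\lambda_k\le N^{-1/2}$, $T_1=N^{1-100\iota+o(1)}$ and $T_1/\widehat T\to\infty$.

The fast coordinates are $\mathcal J=\{2^{n+1},2^{n+2},\dots,2^{2n}\}$, and the slow coordinate is $k$. Let $\Lambda=\operatorname{diag}(\mu_1,\dots,\mu_n)$ list the eigenvalues on $\mathcal J$. Then $\mu_1\to0$, $\mu_n\ge N^{-\iota}$, $\mu_i\ge2\mu_{i+1}$, and $\log n\sim\ell$.

Define the antisymmetric $n\times n$ matrix
$$\Phi_{ij}=\frac q{\pi(j-i)}\quad(i\ne j),\qquad\Phi_{ii}=0 .$$
Hilbert's inequality says that the matrix with off-diagonal entries $1/(j-i)$ has norm at most $\pi$. Thus $\|\Phi\|\le q$.

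The model has parameters $a\in\mathbb R^n$ and $z\in\mathbb R$, and one parameter for each remaining coordinate. Its coordinates on $\mathcal J$ are $y=e^{z\Phi}a$, its $k$th coordinate is $z$, and the others equal their parameters. Start at $a_0=n^{-1/2}(1,\dots,1)$, with all other parameters zero.

The initial Jacobian is within $q$ of the identity. Since $e^{z\Phi}$ is orthogonal, the second derivative has norm at most $2q+q^2\|a\|$. This proves part 1.

From now on, take $N$ large and work on the event
$$\max_j|G_j|\le\log N,\qquad\sum_{j<k,\ j\notin\mathcal J}G_j^2\ge k/2,$$
whose probability tends to one. Let $\varsigma=(\varsigma_j)_{j\in\mathcal J}$, so that $\|\varsigma\|\le N^{-1/2+o(1)}$.

*The recursion.* Write $g_\tau=\Lambda y_\tau-\varsigma$ and $\chi_\tau=\varsigma_k-\lambda_kz_\tau$. Gradient descent gives
$$s_\tau:=z_{\tau+1}-z_\tau=-\langle\Phi y_\tau,g_\tau\rangle+\chi_\tau,\qquad y_{\tau+1}=e^{s_\tau\Phi}(y_\tau-g_\tau).\tag{17}$$
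With $b_\tau=\Phi\int_0^1e^{rs_\tau\Phi}\,dr\,(y_\tau-g_\tau)$, the second equation becomes
$$y_{\tau+1}=y_\tau-\big(\mathrm{Id}+b_\tau(\Phi y_\tau)^\top\big)g_\tau+\chi_\tau b_\tau.\tag{18}$$

*Step 1: preliminary bounds.* Orthogonality in (17) yields
$$\|y_\tau\|\le(1-\mu_n)^\tau+N^{-1/2+\iota+o(1)}\le2,\qquad\|b_\tau\|\le q\|y_{\tau+1}\|.\tag{19}$$
It also yields $\|y_{\tau+1}\|^2\le\|y_\tau\|^2-\langle y_\tau,\Lambda y_\tau\rangle+5\|\varsigma\|$. Hence $\sum_{\tau<T_0}\langle y_\tau,\Lambda y_\tau\rangle\le2$, and
$$\sum_{\tau<T_0}\|g_\tau\|^2\le4\mu_1+2T_0\|\varsigma\|^2=o(1).$$
Since $|z_{\tau+1}|\le|z_\tau|+1$, we have $\sum_{\tau<T_0}|\chi_\tau|\le2T_0^2N^{-1/2}\le N^{-1/4}$. It follows that $\sum_{\tau<T_0}s_\tau^2=o(1)$. Using $\|b_\tau-\Phi y_\tau\|\le q\|g_\tau\|+q^2|s_\tau|$, we conclude that
$$\sum_{\tau<T_0}\|y_{\tau+1}-y_\tau\|^2=o(1),\qquad\sum_{\tau<T_0}\|b_\tau-\Phi y_\tau\|^2=o(q^2).\tag{20}$$

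*Step 2: the fast path has bounded quadratic variation.* Equation (18) is an instance of (2) on the span of the coordinates $\mathcal J$, with remainder $\chi_\tau b_\tau$. In Steps 2 and 3, the symbols $v_\tau$, $B_\tau$ and $\omega$ refer to this instance.

By (1) and (20), its drift over the first $t\le T_0$ steps is at most $Cq^2(1+[y]_{0,t-1})^2$. Take $\eta=T_0$, $h^*=-y_0$ and $\xi=\sqrt{T_0}\|\varsigma\|$. Then (9) holds, and $\bar R=2$ is admissible in Lemma 4.

Suppose that $[y]_{0,t-1}\le C_*$. Since $q^2\ell\to0$, Lemma 4 applies and gives $\omega(0,t)\le C$, with $C$ independent of $C_*$. Thus $[y]_{0,t}\le\sqrt C+N^{-1/4}$. Choosing $C_*=\sqrt C+1$ closes the induction. On $[0,T_0]$ we therefore have
$$\|y\|_V\lesssim1,\qquad\omega(0,T_0)\lesssim1,\qquad\|B\|_V\lesssim q^2.\tag{21}$$

*Step 3: the slow coordinate moves.* Define the symmetric matrix
$$P_{ij}=\frac{\mu_i-\mu_j}{\mu_i+\mu_j}\Phi_{ij}.$$
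It satisfies $P\Lambda+\Lambda P=\Lambda\Phi-\Phi\Lambda$, so $\langle Py,\Lambda y\rangle=\langle\Phi y,\Lambda y\rangle$ for all $y$. Off the diagonal,
$$\frac q{3\pi|i-j|}\le P_{ij}\le\frac q{\pi|i-j|}.$$
Summing the entries gives $\|P\|\le M$ and $\langle y_0,Py_0\rangle\ge M/5$.

Replacing $\Phi$ by $P$ in the first equation of (17) changes each step by $O(M\|\varsigma\|)$. Also $-g_\tau=y_{\tau+1}-y_\tau-\chi_\tau b_\tau+B_\tau v_\tau$. Hence, uniformly in $t\le T_0$,
$$z_t=\sum_{\tau<t}\langle Py_\tau,y_{\tau+1}-y_\tau\rangle+\sum_{\tau<t}\langle Py_\tau,B_\tau v_\tau\rangle+o(1).$$
By Lemma 2 and (21), the second sum is $O(\ell q^2M)=o(M)$. By (20), the first sum telescopes up to $o(M)$. Thus
$$z_t=\tfrac12\langle y_t,Py_t\rangle-\tfrac12\langle y_0,Py_0\rangle+o(M).\tag{22}$$

*Step 4: every iterate has large error.* There are three ranges of $t$.

- Let $t\le T_0$. If $\|y_t\|^2>1/10$, the squared error is at least $\mu_n/10\ge\lambda_kM^2$. Otherwise (22) gives $|z_t|\ge M/25$, and the squared error is at least $c\lambda_kM^2$. By (19), the second case holds at $t=T_0$.
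- Let $T_0\le t\le T_1$. In this range $\|y_\tau\|$ and $\|g_\tau\|$ are at most $N^{-1/2+\iota+o(1)}$, so their squares sum to $o(1)$. Also $T_1|\varsigma_k|=o(1)$. By (17), $z_t=(1-\lambda_k)^{t-T_0}z_{T_0}+o(1)$. The factor is at least $1/4$, so the squared error is again at least $c\lambda_kM^2$.
- Let $t>T_1$. Each coordinate $j<k$ outside $\mathcal J$ equals $(1-(1-\lambda_j)^t)\varsigma_j/\lambda_j$. Together they contribute at least $(1-e^{-1})^2k/(2N)$.

This proves (6).

Finally, the whole iteration satisfies (2) with no remainder. The operator $A_\tau-\mathrm{Id}$ vanishes outside the coordinates $(y,z)$, where it equals
$$\begin{pmatrix}b_\tau(\Phi y_\tau)^\top&b_\tau\\(\Phi y_\tau)^\top&0\end{pmatrix}.$$
On $[0,T_1)$ we have $\|y\|_V\lesssim1$ and $\|b\|_V\lesssim q$, by (1), (19)–(21) and the square summability in the second range. Hence $Q_{T_1}\lesssim q$. ∎

### 5.2 Neural networks

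*Proof of Corollary 1.* Take $h^*=f^*-f_N^c$. On the events used in Theorems 1 and 2, $\bar R=R+\sqrt\eta\,\xi\lesssim R$.

Put $J_\tau=J(\theta_\tau)$, and let $\bar J_\tau$ be the average of $J$ over the segment from $\theta_\tau$ to $\theta_{\tau+1}$. Since $\theta_{\tau+1}-\theta_\tau=-\epsilon J_\tau^*g_\tau$, equation (2) holds with
$$A_\tau=\bar J_\tau J_\tau^*,\qquad\delta_\tau=0,$$
as long as the parameters stay in the ball of Assumption 4.3.

We prove by induction that $V_t:=[\theta]_{0,t}\le C_1\bar R$, for a universal $C_1$. The constant $c$ in the corollary is chosen after $C_1$.

Suppose the claim holds at some $t<T$. On the ball, $\|J\|\le2$, so $\|h_t\|\le2V_t$. By (8) and (9), $\epsilon\|g_t\|\le\|h_t\|+2\bar R$. Hence
$$V_{t+1}\le V_t+2\epsilon\|g_t\|\le(5C_1+4)\bar R .$$
For small $c$, the next iterate stays in the ball, and $LV_{t+1}\ell_T$ is below any prescribed universal constant.

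Over the first $t+1$ steps, both $J_\tau-J_0$ and $\bar J_\tau-J_0$ have $V$-norm at most $2LV_{t+1}$. By (1), $Q_{t+1}\le8LV_{t+1}$. Lemma 4 now gives $\omega(0,t+1)\le C\bar R^2$.

To return to the parameters, write
$$\theta_{\tau+1}-\theta_\tau=J_0^*v_\tau+W_\tau v_\tau,\qquad W_\tau=J_\tau^*(\mathrm{Id}+B_\tau)-J_0^* .$$
Here $\|W\|_V\lesssim LV_{t+1}$. Lemma 2 therefore gives $\|\theta_j-\theta_i\|\le2\omega(i,j)^{1/2}$ for $i<j\le t+1$. By superadditivity, $V_{t+1}\le2\sqrt C\,\bar R$. Taking $C_1=2\sqrt C$ completes the induction.

The whole run is thus in regime (a) with no remainder, and (4) and (5) apply. ∎

### 5.3 Gradient boosted decision trees

*Proof of Theorem 4.* By (A.1) below and a union bound over trees, with probability at least $1-e^{-x}$,
$$\xi'^2:=\max_\nu\|P_\nu w\|_N^2\le\sigma^2\big(2^{d+1}+3\log|\mathcal V|+3x\big)/N .$$
Condition on the warm start and on data for which this bound and (9) hold. Fix $h^*\in\mathcal H$. All expectations below are over the trees.

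*The kernel update.* Let $D_\tau=\max_\nu\|P_\nu r_\tau\|_N^2$. Refining a partition increases the norm of the projection, so every partial tree has score in $[0,D_\tau]$. The probability of each complete tree is therefore within a factor $e^{\pm dD_\tau/\beta}$ of uniform.

The conditional mean $\mathbb K_\tau$ of $k_{\nu_\tau}$ then lies between $e^{-dD_\tau/\beta}\mathbb K$ and $e^{dD_\tau/\beta}\mathbb K$. It is represented by a self-adjoint operator $A_\tau$ whose spectrum lies between these two factors. Thus (2) holds with martingale differences
$$\delta_\tau=P_{\nu_\tau}r_\tau-\mathbb E[P_{\nu_\tau}r_\tau\mid f_\tau].$$

*The martingale terms.* Let $H_\tau=\|P_{\nu_\tau}r_\tau\|_N^2$. Its conditional mean is $\bar H_\tau=\langle g_\tau,A_\tau g_\tau\rangle$. The identity
$$\|r_{\tau+1}\|_N^2=\|r_\tau\|_N^2-\epsilon(2-\epsilon)H_\tau$$
shows that $\|r_\tau\|_N\le S$ and $\epsilon\sum_\tau H_\tau\le S^2$.

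Put $M=\epsilon\sum_{\tau<T}(\bar H_\tau-H_\tau)$. Orthogonality of martingale increments and Doob's inequality give
$$\mathbb EM^2\le\epsilon S^4,\qquad\mathbb E\max_{t\le T}\|m_t-m_0\|_N^2\le4\epsilon S^2 .$$
Define the random number
$$\zeta=\|h^*\|/\sqrt\eta+\xi+\xi'+\max_{t\le T}\|m_t\|_N+|M|/S,$$
reading the last term as zero if $S=0$. The infimum of $\mathbb E\zeta^2$ over $h^*$ is bounded by the right side of (7). It remains to show that $\mathbb E\|e_T\|_N^2\lesssim\mathbb E\zeta^2$.

*The drift term.* Let $E^2=\epsilon\sum_{\tau<T}\|e_\tau\|_N^2$. Since $r_\tau=w-e_\tau$, we have $D_\tau\le\min\{S^2,S(\|e_\tau\|_N+\zeta)\}$. Consequently,
$$\Big(\epsilon\sum_\tau D_\tau^2\Big)^{1/2}\le\min\{\sqrt\eta\,S^2,\ S(E+\bar R)\},\qquad\Big(\epsilon\sum_\tau\bar H_\tau\Big)^{1/2}\le S+\zeta .$$
Since $dD_\tau/\beta\le1$, we also have
$$\|B_\tau v_\tau\|=\epsilon\|(A_\tau-\mathrm{Id})g_\tau\|\lesssim\epsilon\,(dD_\tau/\beta)\,\bar H_\tau^{1/2}.$$
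Apply Cauchy–Schwarz, pairing $\zeta$ with the first entry of the minimum and $S$ with the second. This gives
$$\sum_{\tau<T}\|B_\tau v_\tau\|\lesssim\frac{dS^2}\beta(E+\bar R).$$
Substituting in (10), we find that for every realization of the trees,
$$U^2+E^2\lesssim\bar R^2+\bar RU+\frac{dS^2}\beta U(E+\bar R).$$
When $\beta\ge CdS^2$, it follows that $U+E\lesssim\bar R$, and so $\gamma\lesssim\zeta^2$.

*The last iterate.* We have
$$\tfrac12\|r_\tau\|_N^2=\Psi_\tau-\langle w,m_\tau\rangle_N+\tfrac12\|w\|_N^2,\qquad\mathbb Em_\tau=m_0 .$$
The residual norm never increases, so neither does $\mathbb E\Psi_\tau$. By (11),
$$\tfrac14\mathbb E\|e_T\|_N^2\le\frac1T\sum_{\tau<T}\mathbb E\Psi_\tau+2\,\mathbb E\gamma\le\mathbb E\big[E^2/\eta+4\gamma\big]\lesssim\mathbb E\zeta^2 .\qquad∎$$

## 6 Conclusion and discussion

Warm-start early stopping keeps the optimal frozen-kernel rate under relative drift of order $1/\log\log N$, and no larger order suffices in general. For boosted symmetric trees, the drift is controlled by the current error, so a constant random strength is enough.

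Three limitations remain. First, a fully connected network of finite width need not satisfy Assumption 4.3, because its tangent space moves. That movement must go into the remainder $\delta_\tau$, and we claim no new width bound for such networks. Second, our stopping times depend on $R$ and $\sigma$, as does the theoretical rule of Sun and Raskutti. Third, beyond the threshold there is a gap between the polynomial loss in Theorem 3 and the exponential factor in regime (b).

## Appendix A: General algorithm

### A.1 Proof of Lemma 1

Under Assumption 4.1, Hsu, Kakade and Zhang (2012) show that for a fixed positive semidefinite matrix $H$,
$$w^\top Hw\le\sigma^2\big(\operatorname{tr}H+2\sqrt{x\operatorname{tr}(H^2)}+2\|H\|x\big)$$
with probability at least $1-e^{-x}$. If $\|H\|\le1$, this gives
$$w^\top Hw\le\sigma^2(2\operatorname{tr}H+3x).\tag{A.1}$$

Let $\mathsf S:\overline{\mathcal H}\to(\mathbb R^N,\langle\cdot,\cdot\rangle_N)$ be evaluation on the sample, so that $\mathsf S\mathsf S^*=\overline K$. Cauchy–Schwarz for the positive operator $\mathsf S^*\mathsf S+\eta^{-1}$ gives
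$$\langle w,h\rangle_N^2\le\frac{w^\top Hw}N\big(\|h\|_N^2+\|h\|_{\overline{\mathcal H}}^2/\eta\big),\qquad H=\overline K(\overline K+\eta^{-1})^{-1}.$$
Now use (A.1), $\operatorname{tr}H\le\widehat{\mathcal N}(\eta)$ and $\|h\|_{\overline{\mathcal H}}\le\|h\|$. ∎

### A.2 Proof of Lemma 2

Cut $[s,t]$ at the integers $2^k-1$. This gives $s=t_0<\dots<t_n=t$ with $n\le1+\log_2T$.

On the piece $[t_i,t_{i+1})$, put $o_i=\max_\tau\|W_\tau-W_{t_i}\|$ and $l_i=\sum_\tau\|v_\tau\|$. The piece has at most $t_i+1$ indices, so Cauchy–Schwarz gives $l_i^2\le\sum_\tau(\tau+1)\|v_\tau\|^2$. Also $\sum_io_i^2\le[W]^2$. Replacing $W_\tau$ by $W_{t_i}$ on each piece therefore changes the sum by at most
$$\sum_io_il_i\le[W]\,\omega(s,t)^{1/2}.$$

We are left with $\sum_{i<n}W_{t_i}(h_{t_{i+1}}-h_{t_i})$. Deleting an interior point $t_i$ changes this expression by
$$(W_{t_i}-W_{t_{i-1}})(h_{t_{i+1}}-h_{t_i}).$$
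If $j$ interior points remain, the norms of these $j$ possible changes sum to at most $[W][h]_{s,t}$, by Cauchy–Schwarz. Some point can thus be deleted at cost at most $[W][h]_{s,t}/j$.

Delete points in this way until only $W_s(h_t-h_s)$ remains. The norm of the original sum is then at most
$$\Big(2+\sum_{j<n}\frac1j\Big)\|W\|_V\,\omega(s,t)^{1/2}\le C\ell_T\|W\|_V\,\omega(s,t)^{1/2}.\qquad∎$$

### A.3 Proof of Lemma 3

The first bound in (11) follows from (9) and $\|u_t\|_N\le\|e_t\|_N+\zeta$. The bounds on $\Psi_t$ follow from it, since $\zeta\|e_t\|_N\le\frac14\|e_t\|_N^2+\gamma$.

For (10), equation (8) gives
$$\|u_{\tau+1}\|^2-\|u_\tau\|^2=-2\epsilon\langle e_\tau-w,u_{\tau+1}\rangle_N-\|v_\tau\|^2-2\langle B_\tau v_\tau,u_{\tau+1}\rangle .$$
Let $\tilde e=e_\tau+v_\tau=u_{\tau+1}+m_\tau$. By polarization and (9),
$$\begin{aligned}2\langle e_\tau-w,u_{\tau+1}\rangle_N&\ge\|e_\tau\|_N^2+\|\tilde e\|_N^2-\|v_\tau\|_N^2-2\zeta\|e_\tau\|_N-2\zeta\|\tilde e\|_N-2\gamma\\&\ge\tfrac12\|e_\tau\|_N^2-\|v_\tau\|_N^2-5\gamma .\end{aligned}$$
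Substitute this bound, use $\epsilon\|v_\tau\|_N^2\le\|v_\tau\|^2$, and sum over $\tau<t$. Since $\|u_0\|^2\le\eta\gamma$ and $\epsilon t\le\eta$, we obtain (10). ∎
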